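\documentclass[12pt]{report}
\title{Every Well-Tempered Scoring Game Can Be Played on a Knot Pseudodiagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Lo}{L}
\DeclareMathOperator{\Ro}{R}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\maketitle

\begin{abstract}
We prove the conjecture that ends Will Johnson's 2011 thesis: each of the seventy values of Boolean well-tempered games is the value of a position of \textsc{To Knot or Not to Knot}. (Positions may contain resolved crossings.) It follows that the indistinguishability quotient of that game under connected sum is exactly Johnson's 37-element monoid.

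The proof combines two general realization theorems. First, every finite integer-valued well-tempered scoring game, whatever its zugzwangs and partizan moves, is equivalent to a game in which the players take turns setting the arguments of one function on $\{+,-\}^n$. Second, every integer function on $\{+,-\}^n$, $n\ge1$, is a normalized Jones coefficient of the resolutions of some pseudodiagram, with the unknot appearing exactly at the zeros of the function. So when the knot game is scored by the Jones polynomial, it realizes every such well-tempered game up to equivalence, and contains a copy of Conway's group of short partizan games.
\end{abstract}

\tableofcontents

\chapter{A Question About a Knot Game}

Draw the usual three-crossing picture of a trefoil, and smudge one crossing so that nobody can tell which strand is on top. Hand it to Ursula and King Lear. In their game, \textsc{To Knot or Not to Knot} (TKONTK), a move consists of resolving one smudged crossing. When none are left, Ursula wins if the picture shows the unknot, and Lear wins otherwise. In our picture, whoever goes first wins.

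Can you draw a picture, still with an odd number of unresolved crossings, in which whoever goes first \emph{loses}?

Pictures of this kind are Hanaki's \emph{pseudodiagrams}, and the game comes from \emph{A Midsummer Knot's Dream}, by Henrich and her coauthors. Our question comes from Will Johnson's thesis, \emph{Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot Game}. Call two pseudodiagrams $D$ and $D'$ \emph{indistinguishable} if the connected sums $D\#E$ and $D'\#E$ have the same winner, for every pseudodiagram $E$ and each choice of first player. Johnson proposed to classify positions up to indistinguishability (\S8.1 of the thesis). What he classified instead was a larger, abstract class, the Boolean well-tempered games. These take seventy values, which fall into 37 indistinguishability classes.

That left open how much of the theory has anything to do with knots. A value consists of a parity and two ``sides,'' each drawn from a poset with eight elements. Only three of the eight turned up in Johnson's computer experiments with pseudodiagrams, and he showed that those three cannot produce the picture we asked for. Nevertheless, he closed by conjecturing that all of the values occur (\S13.6).

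\section{The results}
Write $\val(D)$ for the game of TKONTK on $D$, with score $1$ if Lear (Left) wins and $0$ if Ursula (Right) wins. The equivalence $\approx$, recalled in Section~\ref{sec:defs}, means interchangeability in all sums.

\begin{theorem}\label{main}
For every $\{0,1\}$-valued well-tempered game $G$ there is a knot pseudodiagram $D$ with $\val(D)\approx G$. So all seventy values occur, and knot pseudodiagrams modulo indistinguishability form exactly Johnson's 37-element monoid.
\end{theorem}

There are two obstacles. The first is that knot games look very special as games. Both players have the same moves, every move is available from the start, and the final picture does not record who moved where, or when. These features are shared by the \emph{function game} $[f]$ of any $f:\{+,-\}^n\to\mathbb Z$. Here the players take turns choosing an unset argument of $f$ and giving it either sign, and the value of $f$ is the final score. It turns out that these features impose no restriction at all.

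\begin{theorem}\label{games}
Let $S\subset\mathbb Z$ be finite, and let $G$ be an $S$-valued well-tempered game. Then $G\approx[f]$ for some $f:\{+,-\}^n\to S$, where $n$ has the parity of $G$. If $G$ lasts at most $\ell$ moves and no player ever has more than $b$ options, we can take $n\le 60(b+4)\ell$.
\end{theorem}

The second obstacle is that the $2^n$ resolutions of a pseudodiagram are closely related knots, so one might expect constraints on which of them can be trivial. There are none. Let $V_K(t)$ denote the Jones polynomial.

\begin{theorem}\label{knots}
Let $n\ge1$ and $f:\{+,-\}^n\to\mathbb Z$. There is a knot pseudodiagram with exactly $n$ unresolved crossings whose resolutions $K_\epsilon$ satisfy
\[ V_{K_\epsilon}(e^h)=1+3\cdot2^{2n-1}f(\epsilon)\,h^{2n+1}+O(h^{2n+2}), \]
and such that $K_\epsilon$ is the unknot if and only if $f(\epsilon)=0$.
\end{theorem}

Neither of these two theorems is limited to Boolean values. In Chapter~\ref{chap:last} we use them to show that a version of TKONTK scored by the Jones polynomial realizes every integer-valued well-tempered game. All of our pseudodiagrams have many resolved crossings, and we make no claim about which values occur for \emph{shadows}, where nothing is resolved.

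\section{Earlier work}
The closest relative of Theorem~\ref{games} is in Demer, Selinger, and Wang's \emph{All Passable Games are Realizable as Monotone Set Coloring Games}. They allow scores in a poset. But in their games each player owns a color, and moving never hurts. In ours, nobody owns a color, and any amount of zugzwang has to be reproduced. We share two devices with them: making a choice through an exchange of threats, and letting different options use the same cells. The idea of enforcing an order of play by punishing premature moves goes back to Schaefer's work on formula games. Johnson found a seven-variable function game which the second player wins, by combining Projective Hex with one variable that swaps the colors. Our construction grows out of that example.

In normal play, partizan rulesets realizing every short game have been found by Carvalho and Santos, by Suetsugu, and by Clow and McKay, among others.

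When $f$ is nonzero at a single point, the knot in Theorem~\ref{knots} is undone by changing any nonempty subset of $n$ crossings. Such knots were constructed by Howards and Luecke, and studied by Askitas and Kalfagianni. Our task is to combine $2^n$ constructions of this kind, which make opposite demands on the same crossings. The tools are standard ones: Stanford's use of pure braid commutators, and the expansion of the Jones polynomial studied by Birman and Lin and by Bar-Natan.

\part{Well-Tempered Scoring Games}

\chapter{Function Games}

\section{Definitions}\label{sec:defs}
We use Johnson's terminology. An \emph{even-tempered game} is an integer (a \emph{number}), or a pair $\langle G^L|G^R\rangle$ of finite nonempty sets of odd-tempered games, called its left and right \emph{options}. An \emph{odd-tempered game} is such a pair of sets of even-tempered games. A game of either parity is \emph{well-tempered}, and from now on ``game'' means well-tempered game. It is \emph{$S$-valued} if all the numbers occurring in it lie in $S$, and \emph{Boolean} if it is $\{0,1\}$-valued.

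The \emph{outcomes} of a number $s$ are $\Lo(s)=\Ro(s)=s$. For other games,
\[ \Lo(G)=\max\Ro(G^L),\qquad \Ro(G)=\min\Lo(G^R). \]
In a sum $G+H$, a player moves in one summand, and the final scores are added. The negative $-G$ exchanges the players and negates the scores. We write $G\lesssim H$ if
\[ \Lo(G+X)\le\Lo(H+X)\quad\text{and}\quad\Ro(G+X)\le\Ro(H+X) \]
for every game $X$, and $G\approx H$ if $G\lesssim H\lesssim G$. Addition preserves $\lesssim$ and negation reverses it. Let $*=\langle0|0\rangle$, and let $m\cdot*$ be the sum of $m$ copies of $*$. The only result of the thesis needed in this part is the following, from \S9.3.

\begin{fact}\label{stars}
$G+*+*\approx G$ for every game $G$.
\end{fact}

A \emph{position} on a finite set of variables is an assignment of signs to some of them. It is \emph{complete} if no variable is unset. Its \emph{options} are the positions obtained by setting one more variable. If $f$ is a function of the variables, then $f|p$ is the function of the unset variables obtained by substituting $p$.

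\begin{definition}
If $f$ is an integer function of no variables, then $[f]$ is its value. Otherwise the left options of $[f]$, and also its right options, are the games $[f|v{=}c]$, for all variables $v$ and both signs $c$.
\end{definition}

The parity of $[f]$ is that of the number of variables, and $[-f]=-[f]$. Adding $m$ variables which $f$ ignores turns $[f]$ into $[f]+m\cdot*$.

\section{Comparing games}
To show that $G$ is at least as good as $H$ for Right, it is enough to match each of his moves in $H$ and to answer each of Left's moves in $G$.

\begin{lemma}\label{compare}
Let $G$ and $H$ be games which are not numbers. Suppose that
\begin{description}
\item[(a)] for every $H^R$ there is a $G^R\lesssim H^R$, and
\item[(b)] for every $G^L$, either $G^L\lesssim H^L$ for some $H^L$, or $G^L$ has a right option $G^{LR}\lesssim H$.
\end{description}
Then $G\lesssim H$.
\end{lemma}
\begin{proof}
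We compare $G+X$ with $H+X$ by induction on $X$. We have $\Ro(G+X)\le\Lo(H^R+X)$ for each $H^R$ by (a), and $\Ro(G+X)\le\Lo(G+X^R)\le\Lo(H+X^R)$ for each $X^R$ by induction. So $\Ro(G+X)\le\Ro(H+X)$.

Likewise $\Ro(G+X^L)\le\Ro(H+X^L)\le\Lo(H+X)$. By (b), $\Ro(G^L+X)$ is at most $\Ro(H^L+X)$ or at most $\Lo(G^{LR}+X)$, and either way it is at most $\Lo(H+X)$. So $\Lo(G+X)\le\Lo(H+X)$.
\end{proof}

\begin{lemma}\label{bottom}
If every number occurring in $H$ is at least $s$, and $m\ge 0$ has the parity of $H$, then $s+m\cdot*\lesssim H$.
\end{lemma}
\begin{proof}
By Fact~\ref{stars} only the parity of $m$ matters. If $H$ is a number, take $m=0$. Otherwise take $m>0$. The only option of $s+m\cdot*$ is $s+(m-1)\cdot*$, which by induction is $\lesssim$ every option of $H$. Now apply Lemma~\ref{compare}.
\end{proof}

\section{Securing a set}
Inside a sum, a strategy which merely responds to the opponent is not enough, because its owner may be forced to move first. The next definition allows for this.

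\begin{definition}
Let $T$ be a set of complete positions on $Y$. A complete position \emph{secures} $T$ if it lies in $T$. An incomplete position $p$ \emph{secures} $T$ if
\begin{description}
\item[(i)] some option of $p$ secures $T$, and
\item[(ii)] every option of $p$ either secures $T$ or has an option which does.
\end{description}
\end{definition}

A position which secures $T$ clearly secures every larger set.

\begin{lemma}\label{secure}
Let $f$ be a function of the variables $Y\sqcup W$ and $g$ a function of $W$, with $f(y,w)\le g(w)$ whenever $y\in T$. If a position $p$ on $Y$ secures $T$ and leaves $m$ variables of $Y$ unset, then
\[ [f|p]\lesssim[g]+m\cdot*. \]
\end{lemma}
\begin{proof}
We use induction on $m+|W|$. If this is zero, we are comparing two numbers. Otherwise we check the hypotheses of Lemma~\ref{compare}. By induction, a move in $W$ on either side is matched by the same move on the other side. Right's move to $[g]+(m-1)\cdot*$ is matched by the option in (i). If Left moves from $p$ to a position securing $T$, this is matched by her move to $[g]+(m-1)\cdot*$. After any other move of hers in $Y$, (ii) lets Right reach a position $p''$ securing $T$, and
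\[ [f|p'']\lesssim[g]+(m-2)\cdot*\approx[g]+m\cdot*. \qedhere \]
\end{proof}

Our secure positions will come from ordinary positional games. Let $U$ be a set of complete positions which is closed under changing a $-$ to a $+$. Imagine two auxiliary players, Plus and Minus, who alternate and write only their own signs. Say that \emph{Plus holds $U$ at $p$} if he can force the final position into $U$, starting from $p$ with Minus to move. As usual:
\begin{itemize}
\item Plus still holds $U$ after an extra $+$ is added to $p$, since he can ignore it until his strategy calls for it.
\item If Plus holds several conditions on disjoint sets of variables, then he holds their conjunction. He answers in the set where Minus played, or anywhere if that set is full.
\end{itemize}
The \emph{lead} of a position is its number of pluses minus its number of minuses.

\begin{lemma}\label{hold}
If Plus holds $U$ at $p$, then $p$ secures $U$. If moreover $|Y|$ is even and $p$ has lead at least $0$, then $p$ secures the set of members of $U$ with lead at least $0$.
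\end{lemma}
\begin{proof}
Use induction on the number of unset variables, the case of complete $p$ being clear. Adding a $+$ preserves the hypotheses, which gives (i) and part of (ii). Suppose a $-$ is added. If the result is incomplete, Plus's winning reply restores the hypotheses. If it is complete, it lies in $U$. Under the additional hypotheses its lead is even and at least $-1$, hence at least $0$.
\end{proof}

Of course all of this applies equally with the signs exchanged.

\chapter{Every Game is a Function Game}

Here is the plan. One move of $G$ will be simulated by a forced sequence of odd length, in a batch of variables which we call a selector. The completed selector records who started the sequence and which option that player chose.

Nothing stops a player from moving too early in the variables meant for later moves. To deal with this we offer each player some extra options, called \emph{challenges}, which stake the whole game on a majority vote among the later variables. If those are untouched, the challenger's opponent votes first and wins. But if one has been touched, the challenger can bet on the sign which is already ahead.

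\section{Pentagons}
\begin{lemma}\label{pentagon}
Arrange five variables in a cycle. At the empty position, Plus holds the condition that both ends of some edge are $+$.
\end{lemma}
\begin{proof}
Minus's first move leaves a path with four vertices. Plus takes an inner vertex of the path, and then one of its two neighbors.
\end{proof}

Next we let Plus send a message, even in a set of variables where he is outvoted.

\begin{lemma}\label{code}
For each $k\ge1$ there is a set of variables of odd size less than $10k$, and conditions $U_1,\ldots,U_k$ on it, such that Plus holds each $U_i$ at the empty position, and a complete position with a majority of minuses satisfies at most one $U_i$.
\end{lemma}
\begin{proof}
Take the least $\rho\ge1$ with $2^\rho\ge k$, put $d=2^\rho-1<2k$, and choose distinct vectors $e_1,\ldots,e_k\in\mathbb F_2^\rho$. Use $5d$ variables, forming one copy of $\mathbb Z/5$ for each nonzero $\nu\in\mathbb F_2^\rho$. Each copy carries two pentagons with no common edge: $P_0$ with edges $\{a,a+1\}$, and $P_1$ with edges $\{a,a+2\}$.

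Let $U_i$ say that, for every $\nu$, the pluses in copy $\nu$ include both ends of an edge of $P_{e_i\cdot\nu}$. Plus holds this by Lemma~\ref{pentagon}. If $i\ne i'$, then $e_i\cdot\nu\ne e_{i'}\cdot\nu$ for exactly $(d+1)/2$ values of $\nu$. A position satisfying both $U_i$ and $U_{i'}$ has at least three pluses in each of those copies, and at least two in every other copy. This makes at least $(5d+1)/2$ pluses, a majority.
\end{proof}

Call the set of variables in Lemma~\ref{code} a \emph{block}. Let $Y$ consist of six blocks, indexed by $\mathbb Z/5\cup\{\infty\}$. In a complete position, the \emph{sign} of a block is its majority sign. Call the ten triples
\[ \{\infty,a,a+1\},\qquad\{a,a+1,a+3\}\qquad(a\in\mathbb Z/5) \]
\emph{faces}. They form the six-vertex triangulation of the projective plane, and will serve as our version of Projective Hex. Let $F^+$ be the set of complete positions in which the three blocks of some face all have sign $+$, and define $F^-$ similarly.

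\begin{lemma}\label{hex}
The sets $F^+$ and $F^-$ are disjoint. Plus holds $F^+$ at every position consisting of a single $+$, and Minus holds $F^-$ at every position consisting of a single $-$.
\end{lemma}
\begin{proof}
The complements of the faces are $\{a+2,a+3,a+4\}$ and $\{\infty,a+2,a+4\}$, which are not faces. So any two faces meet, and $F^+\cap F^-=\emptyset$.

The pairs which form a face with a given block are the edges of a pentagon on the other five. For $\infty$ this pentagon is $0,1,2,3,4$, for $0$ it is $\infty,1,3,2,4$, and the rest follow by translation. If Plus is the first to play in a block, he can win it by pairing off its other variables. He does this in the block containing the given $+$. When Minus first plays outside it, Plus starts a second block, an inner vertex of the untouched path in the pentagon. When Minus next plays outside these two blocks, one of the two neighbors of that vertex is still untouched, and Plus starts it. He wins all three blocks, and they form a face. The claim for Minus is symmetric.
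\end{proof}

\section{The selector}
\begin{lemma}\label{selector}
For each $k\ge1$ there is a nonempty set $Y$ of even size less than $60k$, and a function
\[ \lambda:\{+,-\}^Y\to\{\win,\lose,1,\ldots,k\}, \]
with the following properties.
\begin{description}
\item[(a)] For each $i$, the empty position secures $\lambda^{-1}\{i,\win\}$.
\item[(b)] Every position consisting of a single $+$ secures $\lambda^{-1}\{\win\}$.
\item[(c)] There is a set of incomplete positions, called \emph{threats}, which includes every position consisting of a single $-$. Adding a $-$ to a threat gives a position securing $\lambda^{-1}\{\lose\}$. Adding a $+$ to a threat gives either a complete position with $\lambda\in\{1,\ldots,k\}$, or a position which has a threat as an option.
\end{description}
\end{lemma}
\begin{proof}
Take the six blocks above, in some fixed order. Define $\lambda(y)$ by the first rule that applies:
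\begin{itemize}
\item If $y$ has negative lead, then $\lambda(y)=\lose$.
\item If $y\in F^+$, then $\lambda(y)=\win$.
\item Otherwise some block has sign $-$. If the first such block satisfies some $U_i$, then $\lambda(y)=i$. If it satisfies none, then $\lambda(y)=1$.
\end{itemize}
The last rule is unambiguous by Lemma~\ref{code}.

At the empty position Plus holds the condition that all six blocks satisfy $U_i$. Together with a nonnegative lead, this condition forces $\lambda\in\{i,\win\}$. So (a) follows from Lemma~\ref{hold}. Part (b) follows from Lemmas~\ref{hex} and~\ref{hold}.

For (c), let a threat be a position with lead $-1$ at which Minus holds $F^-$. It is incomplete because $|Y|$ is even, and a single $-$ is a threat by Lemma~\ref{hex}. Adding a $-$ makes the lead $-2$. Minus then holds the condition that the lead is negative, so Lemma~\ref{hold} applies. Adding a $+$ makes the lead $0$. If the position is now complete, it lies in $F^-$, so not in $F^+$, and the third rule applies. If not, Minus's winning reply is a threat.
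\end{proof}

\section{Putting it together}
\begin{proof}[Proof (of Theorem~\ref{games})]
Let $\bot=\min S$ and $\top=\max S$. Call a game \emph{hopeless} if it is $\lesssim$ every $S$-valued game of the same parity. By Lemma~\ref{secure} with $g$ constant, and Lemma~\ref{bottom}, a function game is hopeless whenever its position secures a set on which the function is $\bot$.

We use induction on $G$. A number needs no variables, so suppose $G$ is not a number. Each option $H$ of $G$ is equivalent to $[g_H]$ for an $S$-valued function $g_H$. By adding pairs of ignored variables to the smaller ones, we can take all the $g_H$ to be functions of one set $W$, whose size has parity opposite to that of $G$.

Partition $W$ into at most two parts of odd size (no parts if $W$ is empty). For each part and each sign $c$, define a \emph{challenge}: the function of $W$ which is $\bot$ if that part has majority $c$, and $\top$ otherwise. If $\chi$ is this challenge and $v$ is a variable in that part, then
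\begin{equation}\label{challenge}
[\chi|v{=}c]\lesssim G.
\end{equation}
Indeed, by pairing off the rest of the part and using Lemma~\ref{hold}, the position $v=c$ secures the majority for $c$. So $[\chi|v{=}c]$ is hopeless, and it has the parity of $G$.

Let $l_1,\ldots,l_k$ list the functions $g_{G^L}$ and all the challenges. Let $r_1,\ldots,r_k$ list the functions $g_{G^R}$ and all the challenges. We allow repetitions, so that both lists have the same length $k\le b+4$. Take $Y$ and $\lambda$ from Lemma~\ref{selector}, and one more variable $x$. Define $f(x,y,w)$ by this table:
\begin{center}
\begin{tabular}{c||c|c|c}
 & $\lambda(y)=\win$ & $\lambda(y)=i$ & $\lambda(y)=\lose$\\ \hline\hline
$x=+$ & $\top$ & $l_i(w)$ & $\bot$\\ \hline
$x=-$ & $\bot$ & $r_i(w)$ & $\top$
\end{tabular}
\end{center}
We have added an odd number of variables, at most $60(b+4)$, so the claims about $n$ follow. We show that $[f]\lesssim G$ in three steps.

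\emph{Step 1: Right can choose any item on his list.} Let $u$ be any position on $W$. When $x=-$ and $\lambda(y)\in\{i,\win\}$, we have $f\le r_i$. Since $|Y|$ is even, Lemma~\ref{selector}(a), Lemma~\ref{secure} and Fact~\ref{stars} give
\begin{equation}\label{choose}
[f|x{=}{-},u]\lesssim[r_i|u]\qquad\text{for every }i.
\end{equation}

\emph{Step 2: Right can make Left choose.} We claim that
\begin{equation}\label{threat}
[f|x{=}{+},p]\lesssim G\qquad\text{for every threat }p.
\end{equation}
We use Lemma~\ref{compare} and induction on the number of unset variables. Adding a $-$ to $p$ secures $\lose$, so it produces a hopeless game, whatever has been played in $W$. In particular Right has an option which is $\lesssim$ every $G^R$. Now consider Left's moves.
\begin{itemize}
\item If she moves in $W$, Right adds a $-$ to $p$. The result is hopeless and has the parity of $G$, so it is $\lesssim G$.
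\item If she adds a $-$ to $p$, the result is hopeless, so it is $\lesssim$ any $G^L$.
\item If she adds a $+$ to $p$ without completing $Y$, Right moves to another threat. The result is $\lesssim G$ by induction.
\item If she adds a $+$ and completes $Y$, the game is some $[l_i]$. Either this is equivalent to a $G^L$, or $l_i$ is a challenge and Right has a move to a game $\lesssim G$ by (\ref{challenge}).
\end{itemize}
This proves (\ref{threat}).

\emph{Step 3: the opening move.} We apply Lemma~\ref{compare} to $[f]$ and $G$. By (\ref{choose}) with $u$ empty, Right's option $[f|x{=}{-}]$ is $\lesssim$ every $G^R$. For each move by Left, he has a reply leading to a game $\lesssim G$:
\begin{itemize}
\item If she sets $x=+$, he puts a $-$ in $Y$. If she puts a $-$ in $Y$, he sets $x=+$. Either way (\ref{threat}) applies.
\item If she sets $x=-$, he puts a $+$ in $Y$. If she puts a $+$ in $Y$, he sets $x=-$. Either way the result is hopeless by Lemma~\ref{selector}(b), and has the parity of $G$.
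\item If she sets $v=c$ for some $v\in W$, he sets $x=-$. Let $\chi$ be the challenge for the part containing $v$ and the sign $c$. It is on his list, so (\ref{choose}) and (\ref{challenge}) give $[f|x{=}{-},v{=}c]\lesssim[\chi|v{=}c]\lesssim G$.
\end{itemize}
Therefore $[f]\lesssim G$.

Finally, $-f$ with the sign of $x$ reversed is exactly the function which our recipe builds for $-G$, from the lists $-r_i$ and $-l_i$. So the same argument gives $-[f]\lesssim-G$. Thus $[f]\approx G$.
\end{proof}

Every function game is well-tempered, so the values of integer-valued function games are \emph{exactly} the values of well-tempered games.

\part{Knots}

\chapter{Prescribing the Unknots}

To prove Theorem~\ref{knots}, we put the $n$ unresolved crossings at the top of the picture and hang $2^n$ braids below them, one for each sign vector $\alpha$. The braid for $\alpha$ can be pulled straight as soon as one of the $n$ crossings disagrees with $\alpha$, provided that no other braid lies in between. That proviso does no harm, because we can straighten the braids from the top down. In this chapter we identify the signs with $\pm1$.

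\section{The pseudodiagram}
Mark $4n+2$ points along a line in a horizontal plane, in the order
\[ p,\ a_0,\quad a_1,b_1,c_1,d_1,\quad\ldots,\quad a_n,b_n,c_n,d_n. \]
We use three systems of arcs without crossings, in the vertical plane through this line. Here $1\le i\le n$.
\begin{center}
\begin{tabular}{c|c|l}
 & lies & joins\\ \hline
$C$ & above & $pa_0$, each $a_ib_i$, each $c_id_i$\\
$C'$ & above & $pa_0$, each $a_id_i$, each $b_ic_i$\\
$B$ & below & each $b_ic_i$, and $a_0a_1,\ d_1a_2,\ \ldots,\ d_{n-1}a_n,\ d_np$
\end{tabular}
\end{center}
Products of tangles and braids are read from top to bottom. Thus $CB$ is an unknot, while $C'B$ consists of one long component and $n$ small circles, the $i$th passing through $b_i$ and $c_i$.

Let $\sigma_i$ be the braid with a single crossing, between the strands at $b_i$ and $c_i$, and write $\sigma^\epsilon=\sigma_1^{\epsilon_1}\cdots\sigma_n^{\epsilon_n}$. Since $B$ joins $b_i$ to $c_i$, a Reidemeister I move turns $\sigma_i^{\pm1}B$ into $B$.

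In the horizontal plane choose disjoint round discs $\Delta_0,\ldots,\Delta_n$, where $\Delta_0$ contains only the marked point $a_0$, and $\Delta_i$ contains only $a_i$ and $b_i$. Let $g_i$ be the pure braid in which $p$ travels in front of the other points, goes once around $\Delta_i$, and returns the same way, staying outside all the discs. The other strands are vertical. Put
\[ \beta=[\cdots[[g_0,g_1],g_2],\ldots,g_n],\qquad\text{where }[g,g']=gg'g^{-1}g'^{-1}. \]

Call a tangle a \emph{top} if it consists of the cap $pa_0$ and $n$ separate tangles side by side, the $i$th ending at $a_i,b_i,c_i,d_i$. It is \emph{plain at $i$} if the $i$th tangle is just the two caps $a_ib_i$ and $c_id_i$.

\begin{lemma}\label{absorb}
If a top $T$ is plain at some $i$, then $T\beta^m$ is isotopic to $T$, with endpoints fixed, for every integer $m$.
\end{lemma}
\begin{proof}
Extend all the strands a little way straight down below the braid. The cap $a_ib_i$ and the two strands below it form an arc in the vertical cylinder through $\Delta_i$, and nothing else meets this cylinder. Shrink the arc downward until it lies below the braid. The moving point is now free to cross $\Delta_i$. Setting $g_i=1$ makes $\beta$ trivial, so the path of the moving point is null-homotopic in the complement of the remaining points. Such a homotopy is a level-preserving isotopy of its strand to a vertical one. Now stretch the arc back up.
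\end{proof}

For $\alpha\in\{\pm1\}^n$, let $\beta_\alpha=\sigma^\alpha\beta\sigma^{-\alpha}$, another pure braid. Given integers $m_\alpha$, to be chosen later, define
\begin{equation}\label{K}
K_\epsilon=C\,\sigma^\epsilon\Big(\prod_\alpha\beta_\alpha^{m_\alpha}\Big)B,
\end{equation}
with the product taken in any fixed order. These are knots, because $C\sigma^\epsilon B$ is one and the product is a pure braid. They are the resolutions of a single pseudodiagram, whose unresolved crossings are the $n$ crossings of $\sigma^\epsilon$.

\begin{lemma}\label{unknot}
If $\alpha\ne\epsilon$, then $C\sigma^\epsilon\beta_\alpha^m$ is isotopic to $C\sigma^\epsilon$, with endpoints fixed, for every $m$. Consequently $K_\epsilon$ is the unknot whenever $m_\epsilon=0$.
\end{lemma}
\begin{proof}
For some $i$ we have $\epsilon_i+\alpha_i=0$, so $C\sigma^\epsilon\sigma^\alpha$ is plain at $i$, and Lemma~\ref{absorb} gives the first claim. If $m_\epsilon=0$, this removes the factors of (\ref{K}) one at a time, starting from the top. What remains is the unknot $C\sigma^\epsilon B$.
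\end{proof}

\section{Some facts about the Jones polynomial}\label{sec:jones}
When $m_\epsilon\ne0$ the straightening gets stuck, and all the braids below $\beta_\epsilon$ remain. We have to show that they cannot cancel its effect.

The Jones polynomial of oriented links is $1$ on the unknot and satisfies
\begin{equation}\label{skein}
V_\pm=t^{\pm2}V_\mp\pm t^{\pm1}(t^{1/2}-t^{-1/2})V_0,
\end{equation}
where the subscripts refer to a positive crossing, a negative crossing, and the oriented smoothing. We put $t^{1/2}=e^{h/2}$ throughout. At $h=0$, a link with $c$ components has $V=(-2)^{c-1}$.

Extend $V$ linearly to formal sums of links, and let a \emph{double point} stand for a positive crossing minus a negative one. By (\ref{skein}),
\[ V_+-V_-=(2h+O(h^2))V_-+(h+O(h^2))V_0. \]
So a link with $r$ double points has $V=O(h^r)$, and its coefficient of $h^r$ is
\begin{equation}\label{state}
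\sum_A 2^{r-|A|}(-2)^{c(A)-1}.
\end{equation}
Here $A$ runs over sets of double points, and $c(A)$ counts components after smoothing those in $A$ and making the others into crossings.

It is convenient to evaluate (\ref{state}) with $2\times2$ matrices. Suppose each double point is given a tensor $\sum M\otimes M'$. To \emph{contract} these, choose one term at each double point, put $M$ and $M'$ on its two branches, take the trace of the ordered product around each component, multiply the traces, and sum over the choices. Let $E_{jk}$ be the matrix units. Using $\sum E_{jk}\otimes E_{kj}$ at the points of $A$ and $1\otimes1$ elsewhere gives $2^{c(A)}$, since one free index remains for each smoothed component. Each smoothing changes the number of components by one. And for the Pauli matrices $\tau_1,\tau_2,\tau_3$ we have
\[ \sum E_{jk}\otimes E_{kj}=\tfrac12\Big(1\otimes1+\sum\tau_\mu\otimes\tau_\mu\Big). \]
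So for a link with $c$ components, (\ref{state}) is $(-1)^{c-1}/2$ times the contraction with
\begin{equation}\label{tensor}
2(1\otimes1)-\sum E_{jk}\otimes E_{kj}=\tfrac32(1\otimes1)-\tfrac12\sum_\mu\tau_\mu\otimes\tau_\mu
\end{equation}
at every double point. The Pauli matrices have trace zero, square to $1$, and anticommute, with $\tau_1\tau_2=\sqrt{-1}\,\tau_3$ and cyclically. It follows that
\begin{equation}\label{pauli}
\sum_{\mu,\nu}(\tau_\mu\tau_\nu-\tau_\nu\tau_\mu)\otimes\tau_\nu\tau_\mu=4\sum_\mu\tau_\mu\otimes\tau_\mu.
\end{equation}

Finally, let $I$ be the augmentation ideal in the integral group ring of the pure braid group. Every pure braid can be made trivial by crossing changes. So $I$ is spanned by braids with one double point, and each element of $I^r$ is a combination of braids with $r$ double points. Therefore, for any top $T$ and any orientation of $TB$,
\begin{equation}\label{ideal}
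z\in I^r\implies V(TzB)=O(h^r).
\end{equation}
Put $X_i=g_i-1$. From the identity
\[ [g,g']-1=\big((g-1)(g'-1)-(g'-1)(g-1)\big)g^{-1}g'^{-1} \]
we get by induction
\begin{equation}\label{magnus}
\beta-1\equiv[\cdots[[X_0,X_1],X_2],\ldots,X_n]\pmod{I^{n+2}},
\end{equation}
where the brackets now mean ring commutators. In particular $\beta-1\in I^{n+1}$.

\section{The leading term}
Orient $CB$ so that the strand at $p$ runs downward. This gives a direction to the strand at each marked point, and these directions orient $C'B$ as well.

\begin{lemma}\label{weight}
$V(C'\beta B)-V(C'B)=\pm3\cdot2^{2n-1}h^{n+1}+O(h^{n+2})$.
\end{lemma}
\begin{proof}
By (\ref{ideal}) we may replace $\beta-1$ with the commutator in (\ref{magnus}). Now $X_0$ is, up to sign, a braid with one double point between the strands $p$ and $a_0$. For $i\ge1$, $g_i$ is the product of a loop around $a_i$ and a loop around $b_i$. So modulo $I^2$, $X_i$ is a signed sum of two braids, one with a double point between $p$ and $a_i$, and one with a double point between $p$ and $b_i$.

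Choose $a_i$ or $b_i$ for each $i\ge1$, and a term $M_i\otimes M_i$ of (\ref{tensor}) for each $i\ge0$. The monomials of the commutator differ only in the order of the double points along the strand $p$. Summed with their signs, they put the matrix
\[ [\cdots[[M_0,M_1],M_2],\ldots,M_n] \]
on that strand. This vanishes if any $M_i$ is the identity, so we may assume that all are Pauli matrices. If some $b_i$ was chosen, then $M_i$ is alone on the $i$th small circle, which contributes $\tr M_i=0$. So only the choice of all the $a_i$ matters, and each small circle contributes $\tr1=2$.

After the strand $p$, the long component visits $a_n,\ldots,a_1,a_0$ in this order. By $n$ applications of (\ref{pauli}), it contributes
\[ \sum_{\mu_0,\ldots,\mu_n}\tr\Big([\cdots[\tau_{\mu_0},\tau_{\mu_1}],\ldots,\tau_{\mu_n}]\,\tau_{\mu_n}\cdots\tau_{\mu_1}\tau_{\mu_0}\Big)=4^n\sum_\mu\tr(\tau_\mu^2)=6\cdot4^n. \]
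So the coefficient of $h^{n+1}$ is $\pm\frac12\cdot2^{-(n+1)}\cdot2^n\cdot6\cdot4^n=\pm3\cdot2^{2n-1}$.
\end{proof}

\begin{lemma}\label{single}
For each $\epsilon$ there is a sign $s_\epsilon$ such that
\[ V(C\sigma^\epsilon\beta_\epsilon B)=1+s_\epsilon\,3\cdot2^{2n-1}h^{2n+1}+O(h^{2n+2}). \]
\end{lemma}
\begin{proof}
This knot is $C\sigma^{2\epsilon}\beta B$, since $B$ absorbs $\sigma^{-\epsilon}$. We compare it with the unknot $C\sigma^{2\epsilon}B$. In both, apply (\ref{skein}) at one of the two crossings of each $\sigma_i^{2\epsilon_i}$. Switching that crossing makes the top plain at $i$. The two strands run in opposite directions, so smoothing it, and removing the resulting kink, gives the caps $a_id_i$ and $b_ic_i$. The coefficient of the smoothing is $\pm h+O(h^2)$.

Each knot is thus expanded into $2^n$ terms. By Lemma~\ref{absorb}, corresponding terms are equal unless all $n$ crossings were smoothed, in which case the top is $C'$. Subtracting,
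\[ V(C\sigma^{2\epsilon}\beta B)-1=\big(\pm h^n+O(h^{n+1})\big)\big(V(C'\beta B)-V(C'B)\big). \]
Now use Lemma~\ref{weight}.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{knots})]
Take $m_\alpha=s_\alpha f(\alpha)$ in (\ref{K}). Conjugation by $\sigma^\alpha$ preserves $I$, so every $\beta_\alpha-1$ lies in $I^{n+1}$. Therefore
\[ \prod_\alpha\beta_\alpha^{m_\alpha}\equiv1+\sum_\alpha m_\alpha(\beta_\alpha-1)\pmod{I^{2n+2}}. \]
By (\ref{ideal}),
\[ V(K_\epsilon)=1+\sum_\alpha m_\alpha\big(V(C\sigma^\epsilon\beta_\alpha B)-1\big)+O(h^{2n+2}). \]
The terms with $\alpha\ne\epsilon$ vanish by Lemma~\ref{unknot}, and Lemma~\ref{single} evaluates the remaining one. This gives the stated expansion. If $f(\epsilon)\ne0$, it shows that $K_\epsilon$ is knotted. If $f(\epsilon)=0$, then $K_\epsilon$ is the unknot by Lemma~\ref{unknot}.
\end{proof}

\begin{corollary}
Let $\mathcal F$ be any family of subsets of $\{1,\ldots,n\}$, $n\ge 1$. There is a knot diagram with $n$ marked crossings, such that changing a subset of the marked crossings produces the unknot exactly when the subset belongs to $\mathcal F$.
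\end{corollary}
\begin{proof}
Let $f(\epsilon)$ be $0$ if $\{i:\epsilon_i=-1\}\in\mathcal F$ and $1$ otherwise, and take the diagram $K_{(1,\ldots,1)}$.
\end{proof}

\chapter{The Values of the Knot Game}\label{chap:last}

\section{All seventy}
For Boolean games, let $G\vee H$ be played like $G+H$, but with the maximum of the two scores as the final score. A connected sum of knots is trivial only when both summands are, so $\val(D\#E)=\val(D)\vee\val(E)$. Call $G$ and $H$ \emph{$\vee$-indistinguishable} if $G\vee X$ and $H\vee X$ have the same outcomes for every Boolean game $X$. We quote the following from \S\S10.2, 12.3 and 12.5 of the thesis.

\begin{fact}\label{counts}
The operation $\vee$ respects $\approx$. There are exactly seventy Boolean games modulo $\approx$, and exactly 37 modulo $\vee$-indistinguishability.
\end{fact}

\begin{proof}[Proof (of Theorem~\ref{main})]
By Theorem~\ref{games}, $G\approx[f]$ for a $\{0,1\}$-valued function $f$. After adding two ignored variables if necessary, Theorem~\ref{knots} applies to $f$. It gives a pseudodiagram $D$ whose resolution $K_\epsilon$ is knotted exactly when $f(\epsilon)=1$. Then $\val(D)$ is the game $[f]$ itself.

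So as $E$ ranges over pseudodiagrams, $\val(E)$ ranges over all Boolean games modulo $\approx$. By Fact~\ref{counts}, $D$ and $D'$ are therefore indistinguishable if and only if $\val(D)$ and $\val(D')$ are $\vee$-indistinguishable. Thus $\val$ induces an isomorphism from the indistinguishability quotient of TKONTK onto the 37-element monoid.
\end{proof}

Taking $G=\langle0|1\rangle$ answers our opening question. In fact seven unresolved crossings are enough, since Theorem~\ref{knots} can be applied directly to Johnson's seven-variable function.

\section{Keeping score with the Jones polynomial}
\begin{definition}
If $K$ is a knot with $V_K(e^h)=1+ch^N+O(h^{N+1})$ and $c\ne0$, its \emph{score} is $c/(3\cdot2^{N-2})$. If $V_K=1$, its score is $0$. For a knot pseudodiagram $D$, let $J(D)$ be the game with the moves of TKONTK and this final score.
\end{definition}

For instance a trefoil scores $-1$ and the figure-eight knot scores $1$. In Theorem~\ref{knots}, the score of $K_\epsilon$ is exactly $f(\epsilon)$.

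\begin{corollary}\label{jones}
For every finite $S\subset\mathbb Z$ and every $S$-valued well-tempered game $G$, there is a knot pseudodiagram $D$ such that $J(D)$ is $S$-valued and $J(D)\approx G$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{games} and~\ref{knots} as before.
\end{proof}

\begin{corollary}
To each short partizan game $A$ one can assign a knot pseudodiagram $D_A$, all of whose resolutions score $-1$, $0$ or $1$, in such a way that
\[ J(D_{A+A'})\approx J(D_A)+J(D_{A'})\quad\text{and}\quad J(D_A)\lesssim J(D_{A'})\iff A\le A'. \]
\end{corollary}
\begin{proof}
In \S12.4 of the thesis Johnson constructs $\{0,1,2\}$-valued games $\phi(A)$ with $\phi(A+A')\approx\phi(A)+\phi(A')-1$, and with $\Ro(\phi(A))\ge1$ exactly when $A\ge0$. They are even-tempered ``i-games.'' By \S9.3 such games are invertible modulo $\approx$, and for them $\Ro(G)\ge0$ is equivalent to $0\lesssim G$. So $A\mapsto\phi(A)-1$ is an embedding of partially ordered groups. Apply Corollary~\ref{jones} to $\phi(A)-1$.
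\end{proof}

So a game in which both players always have the same moves, and which can only be won, lost or drawn, contains all of Conway's short games.

\section{What remains}
Our pseudodiagrams are large. The number of resolved crossings in (\ref{K}) can be exponential in $n$, and we have made no attempt to find small examples of the seventy values.

The construction also says nothing about restricted kinds of position. We do not know whether Johnson's three sides are the only ones that occur for rational pseudodiagrams, or for shadows. Theorem~\ref{knots} certainly fails for shadows, since reversing every crossing of an unknot diagram gives another unknot diagram. But if either class does miss some values, Theorem~\ref{main} shows that the reason lies in that class of pictures, and not in the rules of the game or in a general property of knots.

\appendix
\chapter{Bibliography}
The starting point for this work is the first of the following. Section numbers attributed to ``the thesis'' refer to it.
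\begin{itemize}
\item Johnson, Will. \emph{Combinatorial Game Theory, Well-Tempered Scoring Games, and a Knot Game.} arXiv:1107.5092.
\item Johnson, Will. ``The Combinatorial Game Theory of Well-Tempered Scoring Games.'' arXiv:1112.3610.
\item Johnson, Will. ``The Knotting-Unknotting Game played on Sums of Rational Shadows.'' arXiv:1107.2635.
\end{itemize}
The other works mentioned are:
\begin{itemize}
\item Askitas, N. and E. Kalfagianni. ``On Knot Adjacency.'' \emph{Topology and its Applications} 126 (2002).
\item Bar-Natan, D. ``On the Vassiliev Knot Invariants.'' \emph{Topology} 34 (1995).
\item Birman, J. and X.-S. Lin. ``Knot Polynomials and Vassiliev's Invariants.'' \emph{Inventiones Mathematicae} 111 (1993).
\item Carvalho, A. and C. P. Santos. ``A Nontrivial Surjective Map onto the Short Conway Group,'' in \emph{Games of No Chance 5}.
\item Clow, A. and N. McKay. ``Digraph Placement Games.'' arXiv:2407.12219.
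\item Demer, E., P. Selinger, and K. Wang. ``All Passable Games are Realizable as Monotone Set Coloring Games.'' arXiv:2111.10351.
\item Hanaki, R. ``Pseudo Diagrams of Knots, Links and Spatial Graphs.'' \emph{Osaka Journal of Mathematics} 47 (2010).
\item Henrich, A., N. MacNaughton, S. Narayan, O. Pechenik, R. Silversmith, and J. Townsend. ``A Midsummer Knot's Dream.'' arXiv:1003.4494.
\item Howards, H. and J. Luecke. ``Strongly $n$-trivial Knots.'' arXiv:math/0004183.
\item Schaefer, T. ``On the Complexity of Some Two-Person Perfect-Information Games.'' \emph{Journal of Computer and System Sciences} 16 (1978).
\item Stanford, T. ``Braid Commutators and Vassiliev Invariants.'' \emph{Pacific Journal of Mathematics} 174 (1996).
\item Suetsugu, K. ``Discovering a New Universal Partizan Ruleset.'' 2022.
\end{itemize}

\end{document}
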